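# A Short Proof of the Convergence of the Decomposition Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin proved that every limit point of the decomposition method used by SVM$^{\text{light}}$ is optimal, provided that the small principal submatrices of the kernel matrix are positive definite. We give a short proof that does not need this assumption. It rests on one inequality: with $l$ variables, the largest violation of the optimality condition is at most the distance traveled by the gradient during the last $l$ iterations. The working set may have any size, and no subsequences are extracted. Other formulations and rates of convergence are also discussed.**

***Index Terms*—Convergence, decomposition methods, support vector machines (SVMs), working set selection.**

## I. Introduction

Training a support vector machine (SVM) on $l$ examples with labels $y_i\in\{1,-1\}$ amounts to solving

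$$
\begin{aligned}
\min\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\
& 0\le\alpha_i\le C,\qquad i=1,\ldots,l\\
& y^T\alpha=0.
\end{aligned}\tag{1}
$$

Here $C>0$, $e=(1,\ldots,1)^T$, and $Q$ is symmetric and positive semidefinite. We write $f^*$ for the optimal value. Since $Q$ is often too large to store, decomposition methods change only a few variables at a time.

*Algorithm I.1—Decomposition Method:*

1) Choose an integer $q\ge2$ and a feasible $\alpha^1$. Let $k=1$.
2) Stop if $\alpha^k$ solves (1). Otherwise select a working set $B$ of at most $q$ indexes.
3) Let $\alpha^{k+1}$ be any solution of
$$\min\{f(\alpha)\mid \alpha\text{ is feasible for (1) and }\alpha_i=\alpha_i^k\text{ for all }i\notin B\}.\tag{2}$$
4) Increase $k$ by one and return to Step 2).

The rule of Joachims' SVM$^{\text{light}}$ [4], in the form analyzed in [6], takes $B=\{i\mid d_i\ne0\}$, where $d$ solves

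$$
\begin{aligned}
\min\quad & \nabla f(\alpha^k)^Td\\
& y^Td=0,\quad -1\le d_i\le1,\qquad i=1,\ldots,l\\
& d_i\ge0\text{ if }\alpha_i^k=0,\quad d_i\le0\text{ if }\alpha_i^k=C\\
& |\{i\mid d_i\neq0\}|\le q.
\end{aligned}\tag{3}
$$

Early convergence results are due to Chang *et al.* [1], for a different rule, and to Keerthi and Gilbert [5], who showed finite termination to a given tolerance when $q=2$. Lin [6, Theorem IV.5] then proved that, for rule (3) and any even $q$, every limit point of $\{\alpha^k\}$ solves (1). He assumed that

$$Q_{II}\text{ is positive definite whenever }1\le|I|\le q,\tag{4}$$

and left the removal of (4) as a problem.

Much of the later progress concerns $q=2$. In that case Lin [7] removed (4), and Chen *et al.* [2] allowed more general choices of the pair. The simplest earlier proof that we know, by López and Dorronsoro [11], is also for pairs (see the account in [16]). It computes the gain of a step that is not clipped by the bounds, limits the number of consecutive clipped steps, and finishes with a continuity argument along a subsequence.

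For larger working sets, Palagi and Sciandrone [13] avoid (4) by adding a proximal term to (2), and Takahashi and Nishi [15] prove finite termination for a relaxed optimality condition. We are not aware of an earlier proof without (4) for the unmodified method with $q>2$.

A proof has to overcome two obstacles.

1) A selected variable may be very close to a bound, so an iteration can gain arbitrarily little even far from the optimum [6], [14]. Keerthi and Gilbert [5] and Lin [6] deal with this by counting arguments near a limit point.
2) Lin's count needs many successive iterates to stay near that point. He uses (4) to obtain $\alpha^{k+1}-\alpha^k\to0$.

We keep the idea of counting, and our Lemma IV.2 descends from the count in [6]. The change is that we count relative to a real number instead of a limit point. The second obstacle then disappears, and the count reduces to a single case. We obtain Lin's theorem for every $q\ge2$, without (4).

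Section II records what is needed about the working set. Section III explains the idea, and Section IV gives the proof. Section V contains extensions, and Section VI compares the argument with earlier ones.

## II. Analysis of the Working Set Selection

For a feasible $\alpha$, put $g_i(\alpha)=y_i\nabla f(\alpha)_i$. This is the derivative of $f$ with respect to $y_i\alpha_i$. We abbreviate $g(\alpha^k)$ to $g^k$. Following [6], we call $i$

- a *top candidate* at $\alpha$ if $y_i\alpha_i$ can be decreased while keeping $0\le\alpha_i\le C$;
- a *bottom candidate* at $\alpha$ if $y_i\alpha_i$ can be increased while keeping $0\le\alpha_i\le C$.

A top candidate $i$ and a bottom candidate $j$ form a *violating pair* if $g_i(\alpha)>g_j(\alpha)$. Moving a small amount from $y_i\alpha_i$ to $y_j\alpha_j$ then preserves feasibility and lowers $f$. Since $\alpha^{k+1}$ solves (2), the working set $B$ of iteration $k$ satisfies

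$$B\text{ contains no violating pair at }\alpha^{k+1}.\tag{5}$$

Let $v(\alpha)$ be the largest value of $g_i(\alpha)-g_j(\alpha)$ over all violating pairs, or zero if there is none. The following estimate is standard.

*Lemma II.1:* For feasible $\alpha$ and $\beta$,

$$f(\alpha)-f(\beta)\le\tfrac12\|\alpha-\beta\|_1\,v(\alpha).$$

In particular, $f(\alpha)-f^*\le\tfrac12lC\,v(\alpha)$.

*Proof:* Put $w_i=y_i(\alpha_i-\beta_i)$. By convexity, $f(\alpha)-f(\beta)\le\sum_i g_i(\alpha)w_i$. The positive entries of $w$ belong to top candidates at $\alpha$, and the negative entries to bottom candidates. Since $\sum_iw_i=0$, each group has total absolute value $\tfrac12\|\alpha-\beta\|_1$. The bound follows. ■

The only property of (3) that we use is that it never passes over a candidate in favor of a worse one.

*Lemma II.2:* The working set $B$ of iteration $k$ is the union of a nonempty set $B_{\rm top}$ of top candidates and a nonempty set $B_{\rm bot}$ of bottom candidates at $\alpha^k$, such that

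$$
\begin{aligned}
g_i^k&\ge g_j^k &&\text{for all }i\in B_{\rm top}\text{ and all top candidates }j\notin B,\\
g_i^k&\le g_j^k &&\text{for all }i\in B_{\rm bot}\text{ and all bottom candidates }j\notin B.
\end{aligned}
$$

*Proof:* In the variables $u_i=y_id_i$, problem (3) minimizes $\sum_ig_i^ku_i$. The entries of $u$ sum to zero, and may be negative only at top candidates and positive only at bottom candidates. As $\alpha^k$ is not optimal, Lemma II.1 gives a violating pair, so the minimum is negative. Hence the chosen solution has both $B_{\rm top}=\{i\mid u_i<0\}$ and $B_{\rm bot}=\{i\mid u_i>0\}$ nonempty. If one of the stated inequalities failed, exchanging $u_i$ with $u_j=0$ would give a better feasible point of (3). ■

In practice, $B$ is found by sorting the $g_i^k$ in decreasing order and taking top candidates from the head of the list and bottom candidates from its tail [4], [6, Algorithm I.2]. This procedure has the property in Lemma II.2 by construction. Our proof therefore covers it directly, without showing that it solves (3).

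## III. Outline of the Convergence Proof

Picture $g_1^k,\ldots,g_l^k$ as points moving on a line, and fix a level $t$ on that line. Regard top candidates above $t$ and bottom candidates below $t$ as misplaced. While there are misplaced indexes on both sides, each iteration in which no point touches $t$ reduces their number. This cannot go on for $l$ iterations.

Thus, if a violating pair is present now, every level between its two values was touched during the last $l$ iterations. The violation is therefore at most the total distance that the points have traveled in that time. This distance tends to zero, because the gradient cannot move without a corresponding decrease of $f$.

## IV. Convergence Proofs

If Algorithm I.1 stops, it has found an optimum, so we assume that $\{\alpha^k\}$ is infinite. Let $\lambda$ be the largest eigenvalue of $Q$. We begin with the usual sufficient decrease estimate (compare [6, Lemma IV.2]), stated for the gradient instead of the iterate.

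*Lemma IV.1:* $\|g^{k+1}-g^k\|_2^2\le2\lambda\,\bigl(f(\alpha^k)-f(\alpha^{k+1})\bigr)$.

*Proof:* Let $s=\alpha^k-\alpha^{k+1}$. Since $\alpha^k$ is feasible for (2) and $\alpha^{k+1}$ is optimal, $\nabla f(\alpha^{k+1})^Ts\ge0$. Hence

$$f(\alpha^k)-f(\alpha^{k+1})=\nabla f(\alpha^{k+1})^Ts+\tfrac12s^TQs\ge\tfrac12s^TQs.\tag{6}$$

Also, $\|g^{k+1}-g^k\|_2^2=\|Qs\|_2^2\le\lambda\,s^TQs$. ■

For a real number $t$, define the disjoint sets

$$
\begin{aligned}
H^k&=\{i\mid i\text{ is a top candidate at }\alpha^k\text{ and }g_i^k>t\},\\
L^k&=\{i\mid i\text{ is a bottom candidate at }\alpha^k\text{ and }g_i^k<t\}.
\end{aligned}
$$

We say that iteration $k$ *touches* $t$ if, for some $i$, the closed interval with endpoints $g_i^k$ and $g_i^{k+1}$ contains $t$.

*Lemma IV.2:* Suppose that iteration $k$ does not touch $t$, and that $H^{k+1}$ and $L^{k+1}$ are both nonempty. Then $H^{k+1}\subseteq H^k$ and $L^{k+1}\subseteq L^k$, and at least one inclusion is strict.

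*Proof:* Each $g_i$ stays strictly on its side of $t$, and variables outside $B$ do not move. So neither set changes outside $B$.

By (5), $B$ cannot meet both $H^{k+1}$ and $L^{k+1}$. By the symmetry between top and bottom, assume that it misses $H^{k+1}$. Then $H^{k+1}=H^k\setminus B$. This set is nonempty, so a top candidate above $t$ was passed over, and Lemma II.2 gives $B_{\rm top}\subseteq H^k$. Since $B_{\rm top}\ne\emptyset$, we get $H^{k+1}\subsetneq H^k$.

Finally, any $j\in L^{k+1}\cap B$ has $g_j^k<t$, so it is not in $B_{\rm top}$. It is therefore in $B_{\rm bot}$, and hence in $L^k$. ■

*Lemma IV.3:* For every $k\ge1$,

$$v(\alpha^{k+l})\le\sum_{r=k}^{k+l-1}\|g^{r+1}-g^r\|_1.\tag{7}$$

*Proof:* Let $(i,j)$ be a violating pair at $\alpha^{k+l}$, and let $g_j^{k+l}<t<g_i^{k+l}$. Then $i\in H^{k+l}$ and $j\in L^{k+l}$. If none of the iterations $k,\ldots,k+l-1$ touched $t$, applying Lemma IV.2 backward $l$ times would give $|H^k|+|L^k|\ge l+2$. This is impossible, as there are only $l$ indexes.

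So the interval $(g_j^{k+l},g_i^{k+l})$ is covered by the intervals with endpoints $g_m^r$ and $g_m^{r+1}$, where $1\le m\le l$ and $k\le r<k+l$. Comparing lengths gives (7). ■

We can now prove the main theorem.

*Theorem IV.4:* Let $Q$ be positive semidefinite and $q\ge2$, and let $\{\alpha^k\}$ be generated by Algorithm I.1 with rule (3). Then $v(\alpha^k)\to0$, $f(\alpha^k)\to f^*$, and every limit point of $\{\alpha^k\}$ is a global minimizer of (1).

*Proof:* The sequence $f(\alpha^k)$ is nonincreasing and bounded below, so $g^{k+1}-g^k\to0$ by Lemma IV.1. Lemma IV.3 gives $v(\alpha^k)\to0$, and Lemma II.1 gives $f(\alpha^k)\to f^*$. The last claim follows because $f$ is continuous and the feasible set is closed. ■

## V. Extensions

The proof applies unchanged to

$$
\begin{aligned}
\min\quad&\tfrac12\alpha^TQ\alpha+p^T\alpha\\
&y^T\alpha=\Delta,\quad a_i\le\alpha_i\le b_i,\qquad i=1,\ldots,l,
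\end{aligned}\tag{8}
$$

where $Q$ is positive semidefinite, $y_i=\pm1$, and $a_i<b_i$ are finite. The bounds $a_i,b_i$ replace $0,C$ in (3) and in the definition of candidates, and $\sum_i(b_i-a_i)$ replaces $lC$ in Lemma II.1.

This covers one-class SVM and support vector regression. The Hessian for regression has the singular form $\left[\begin{smallmatrix}K&-K\\-K&K\end{smallmatrix}\right]$, which required a separate argument and a zero initial point in [6, Theorem V.1]. Neither is needed here.

Infinite bounds are also allowed when $Q$ is positive definite, as in classification with quadratic penalties. The iterates and the optimum then lie in a bounded level set, so the first inequality of Lemma II.1 suffices.

Inequality (7) also gives rates. Lin [9] proved local linear convergence for positive definite, nondegenerate problems. For line search methods that include the usual two-variable algorithms, suitably implemented, List and Simon [10] obtained accuracy $\epsilon$ in $O(1/\epsilon)$ iterations, and in $O(\log(1/\epsilon))$ under strict convexity. The next result holds for all $q$ and for singular $Q$.

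*Theorem V.1:* In the setting of Theorem IV.4, let $h_k=f(\alpha^k)-f^*$.

a) For all $k$, $h_k\le lD/k$, where $D=\max(h_1,\lambda l^4C^2)$.

b) There is a $c<1$, depending only on the data of (1), such that $h_{k+l}\le c\,h_k$ for all $k$.

*Proof:* The right side of (7) is a sum of $l^2$ absolute values. The Cauchy–Schwarz inequality and Lemma IV.1 give

$$v(\alpha^{k+l})^2\le2\lambda l^2(h_k-h_{k+l}).\tag{9}$$

a) By (9) and Lemma II.1, $\varphi(h_{k+l})\le h_k$, where $\varphi(h)=h+2h^2/D$. The function $\varphi$ is strictly increasing for $h\ge0$, and $\varphi(D/(n+1))\ge D/n$ for $n\ge1$. By induction, $h_{1+(n-1)l}\le D/n$. Now take $n=\lceil k/l\rceil$.

b) We use an error bound, in the manner of [12] and [17]. Hoffman's theorem [3] states that if $S=\{x\mid Ax\le b,\ Ex=z\}$ is nonempty, then there is a $\theta$ such that every $x$ is within $1$-norm distance $\theta\bigl(\|(Ax-b)_+\|_2+\|Ex-z\|_2\bigr)$ of $S$.

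Fix an optimal $\alpha^*$. For a feasible $\alpha$, the gap $h=f(\alpha)-f^*$ equals

$$\nabla f(\alpha^*)^T(\alpha-\alpha^*)+\tfrac12\|Q^{1/2}(\alpha-\alpha^*)\|_2^2,$$

and both terms are nonnegative. The optimal set therefore consists of the feasible points with $\nabla f(\alpha^*)^T(\alpha-\alpha^*)=0$ and $Q^{1/2}(\alpha-\alpha^*)=0$. By Hoffman's theorem, each feasible $\alpha$ has an optimal $\beta$ with

$$\|\alpha-\beta\|_1\le\theta\bigl(h+\sqrt{2h}\bigr)\le\gamma\sqrt h.$$

Here $\gamma$ is a constant, because $h$ is bounded on the feasible set. Lemma II.1 now gives $h\le\gamma^2v(\alpha)^2/4$. With (9), this yields $h_{k+l}\le M(h_k-h_{k+l})$ for $M=\gamma^2\lambda l^2/2$. Take $c=M/(1+M)$. ■

If (4) does hold, then (6) gives $\|\alpha^{k+1}-\alpha^k\|_2=O(\sqrt{h_k})$, which is summable by b). The whole sequence $\{\alpha^k\}$ then converges, even if (1) has several solutions.

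## VI. Conclusion and Discussion

The proof of Theorem IV.4 is contained in Sections II and IV and relies on no cited result. It dispenses with four parts of the argument in [6]:

- the analysis showing that the sorting procedure solves (3);
- the computation with multipliers in the sufficient decrease lemma;
- the lemmas on shifted subsequences and on the persistence of candidates near a limit point;
- the division of the count into three cases and two phases.

Unlike the proof for pairs in [11], it needs no formula for the solution of the subproblem, no distinction between clipped and unclipped steps, and no argument along a subsequence.

Inequality (7) uses only property (5) and the conclusion of Lemma II.2. These also mark the limits of the argument. As in [6], the subproblems must be solved exactly, and shrinking heuristics, working sets enlarged by arbitrary indexes, and problems with several equality constraints are not covered. We have not tried to optimize the powers of $l$ in Theorem V.1.

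## References

[1] C.-C. Chang, C.-W. Hsu, and C.-J. Lin, "The analysis of decomposition methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 11, pp. 1003–1008, 2000.

[2] P.-H. Chen, R.-E. Fan, and C.-J. Lin, "A study on SMO-type decomposition methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 17, pp. 893–908, 2006.

[3] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[4] T. Joachims, "Making large-scale SVM learning practical," in *Advances in Kernel Methods—Support Vector Learning*, B. Schölkopf, C. J. C. Burges, and A. J. Smola, Eds. Cambridge, MA: MIT Press, 1998.

[5] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

[6] C.-J. Lin, "On the convergence of the decomposition method for support vector machines," *IEEE Trans. Neural Networks*, vol. 12, pp. 1288–1298, 2001.

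[7] C.-J. Lin, "Asymptotic convergence of an SMO algorithm without any assumptions," *IEEE Trans. Neural Networks*, vol. 13, pp. 248–250, 2002.

[8] C.-J. Lin, "A formal analysis of stopping criteria of decomposition methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 13, pp. 1045–1052, 2002. (An earlier study of the limit $v(\alpha^k)\to0$.)

[9] C.-J. Lin, "Linear convergence of a decomposition method for support vector machines," Tech. Rep., National Taiwan Univ., 2001.

[10] N. List and H. U. Simon, "SVM-optimization and steepest-descent line search," in *Proc. 22nd Conf. Learning Theory*, 2009.

[11] J. López and J. R. Dorronsoro, "Simple proof of convergence of the SMO algorithm for different SVM variants," *IEEE Trans. Neural Networks Learning Syst.*, vol. 23, pp. 1142–1147, 2012.

[12] Z.-Q. Luo and P. Tseng, "On the convergence of the coordinate descent method for convex differentiable minimization," *J. Optim. Theory Appl.*, vol. 72, pp. 7–35, 1992.

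[13] L. Palagi and M. Sciandrone, "On the convergence of a modified version of the SVM$^{\text{light}}$ algorithm," *Optim. Methods Software*, vol. 20, 2005.

[14] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv:2307.01169, 2023.

[15] N. Takahashi and T. Nishi, "Global convergence of decomposition learning methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 17, pp. 1362–1369, 2006.

[16] A. Torres-Barrán, C. M. Alaíz, and J. R. Dorronsoro, "Faster SVM training via conjugate SMO," arXiv:2003.08719, 2020.

[17] P.-W. Wang and C.-J. Lin, "Iteration complexity of feasible descent methods for convex optimization," *J. Machine Learning Res.*, vol. 15, pp. 1523–1548, 2014.
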